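# The Sharp Exponent of Personalization for Disengaging Customers with Gaussian Preferences

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform learns a new customer's preferences from her ratings or clicks. Each recommendation with utility below her tolerance $\rho$ makes her leave with probability $p$. We ask for the largest fraction of customers that any policy can keep and eventually match to their best product.

**Academic / Practical Relevance:** Bastani, Harsha, Perakis and Singhvi showed that standard bandit algorithms can lose every customer, while constrained exploration keeps a positive fraction. They left the optimal fraction, and the constraint that attains it, undetermined.

**Methodology:** We prove a sharp one-step inequality. Among strongly log-concave beliefs, a standard Gaussian gains the most from one more Gaussian rating, or from one more click with a log-concave likelihood such as the logistic or probit.

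**Results:** Let preferences be standard Gaussian, let products range over the unit ball, and let $q$ be the fraction of customers who tolerate the best single product. As $\rho\to\infty$, with $p\ge\rho^{-3}$ and dimension at least a constant times $\rho^2$, the optimal fraction is $q^{(1+o(1))\alpha_p}$. For ratings with signal-to-noise ratio $s$,
$$\alpha_p=\frac{p(2-p)(1+s)}{s+p(2-p)}.$$
For clicks, $\alpha_p$ is determined by a three-variable maximization, and $\alpha_p<1$ exactly when $p<1/2$. A non-asymptotic upper bound with this exponent holds for every catalog in the ball, every dimension and every strongly log-concave prior. For ratings and any Gaussian prior in any dimension, we also determine the optimal fraction on the ball up to a factor polylogarithmic in its reciprocal.

**Managerial Implications:** In these settings, the platform should limit the *rank* of its early recommendations and lift the limit once it has a promising product. Re-optimizing after each early response cannot improve the exponent.

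*Key words:* bandits, disengagement, cold start, log-concavity, large deviations

## 1. Introduction

A recommendation made to a new customer buys information at the risk of losing her. Bastani et al. (2022) formalize this tradeoff in a generalized linear bandit where a customer may leave after any recommendation below her tolerance. They evaluate a policy by its *fraction of satisfied customers* (FSC), the share who stay and incur sublinear regret.

They prove that no policy satisfies everyone and that consistent or greedy policies can satisfy no one. They also prove that confining recommendations to a set of small diameter satisfies a positive fraction. These results do not say how much personalization can accomplish, or how far any given policy is from the best one.

We answer this question for Gaussian preferences and rich catalogs. Personalization raises a small market share $q$ to $q^{\alpha_p}$, up to lower-order terms in the exponent. The exponent depends only on the disengagement propensity and the feedback model. A larger catalog, additional latent features and more adaptive algorithms cannot improve it.

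The main difficulty is the upper bound, which must cover every adaptive policy. Tolerable recommendations provide information at no risk, and with clicks the posterior is not Gaussian and has no closed form. Moreover, losing a constant factor per observation would change the exponent. We therefore construct a potential on beliefs and determine its largest one-step growth exactly.

### 1.1. Main Contributions

1. *A sharp inequality:* Over all strongly log-concave beliefs and all products in the unit ball, the potential grows fastest at a standard Gaussian belief (Proposition 1). This holds for Gaussian ratings and for clicks with log-concave likelihoods.

2. *A limit for every policy:* For these priors and feedback models, we bound the probability that the customer stays. The bound is independent of the dimension and the number of products (Theorem 1).

3. *The exact exponent:* For a standard Gaussian prior, the unit ball and sufficiently high dimension, a rank-constrained policy attains the exponent as $\rho\to\infty$, uniformly over $p\in[\rho^{-3},1]$ (Theorem 2). When $p\rho^2$ converges to a positive constant, we obtain the limit of the optimal FSC itself.

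4. *Low rank and general Gaussian priors:* For ratings and the unit ball, a family of convex programs gives the optimal FSC up to polylogarithmic factors, for every dimension, mean, covariance, $\rho$ and $p$ (Theorem 3). The solution specifies which products to show first.

### 1.2. Related Literature

*Customer disengagement:* The closest work is Bastani et al. (2022), whose model and metric we use. Their Theorem 2 bounds the FSC of one algorithm from below on a continuous product space, with no matching upper bound. Johari and Schmit (2018) learn a scalar abandonment threshold. Ben-Porat et al. (2022) and Keinan and Ben-Porat (2025) plan over finitely many customer types, and Yang et al. (2022) minimize regret across episodes that end in abandonment.

*Bandits:* Satisficing bandits also seek an action above a threshold (Russo and Van Roy 2018, Feng et al. 2024). Their objective is regret, whereas our survival probability is typically determined by unusually favorable histories. For Gaussian linear bandits in high dimension, Deshpande and Montanari (2012) determine rewards up to constants, and Singhvi et al. (2026) obtain exact Bayes regret with random candidate products. Rajaraman et al. (2023) bound the time needed to find a good first action under a nonlinear link. Our calibration step follows their idea of using a learned direction to reach an informative part of the link. Our final phase is standard exploration around a safe action (see, e.g., Amani et al. 2019).

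*Limits of adaptivity:* Arias-Castro et al. (2013) show that adaptivity has limited value for sparse estimation. Our setting requires an exact constant, including for binary feedback. Our potential is a maximized version of the mixture martingales of Abbasi-Yadkori et al. (2011), and its growth is a penalized form of the sum introduced by Shtarkov (1987). For clicks we use a comparison theorem of Gopi et al. (2022). For ratings we use an interpolation in the spirit of Bobkov et al. (2001) and Eldan (2013). To our knowledge, Proposition 1 and the resulting exponents are new.

## 2. Motivation

The following calculation explains the form of the answer. It is not used in the proofs.

Suppose preferences are standard Gaussian and feedback is noiseless. The platform shows $t$ orthogonal unit products and then the unit product aligned with the responses. That product's utility has a $\chi_t$ distribution, so the Chernoff bound on the probability that it is tolerable is $(1-\alpha)^{-t/2}e^{-\alpha\rho^2/2}$.

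When $\rho$ is large, the customer survives the first $t$ rounds with probability about $(1-p)^t$. Each additional recommendation therefore contributes a factor $(1-p)(1-\alpha)^{-1/2}$. The platform breaks even at $\alpha=p(2-p)$, which suggests an optimal fraction near $e^{-p(2-p)\rho^2/2}$.

With noisy feedback, the platform could also revisit promising directions or adapt its questions to a skewed posterior. We show that neither changes the break-even principle.

## 3. Problem Formulation

A customer has an unknown preference vector $U\in\mathbb R^d$ with known prior $\mathcal P$. The *catalog* $\mathcal A$ is a nonempty compact subset of the Euclidean unit ball $\mathbb B$, and may be finite. In round $t$, the platform recommends $a_t\in\mathcal A$ and observes $Y_t$ with conditional density $f(y\mid U^\top a_t)$. We consider two feedback models.

- **Ratings:** $Y_t=U^\top a_t+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,1/s)$ and $s>0$.
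- **Clicks:** $Y_t$ is Bernoulli with mean $\mu(U^\top a_t)$. The link $\mu:\mathbb R\to(0,1)$ is continuously differentiable with $\mu'>0$, and both $\log\mu$ and $\log(1-\mu)$ are concave. Integrals over $y$ are then sums.

Logistic and probit links with any positive slope and any intercept qualify.

We call a finite nonzero measure *strongly log-concave* if its density is $e^{-\|u\|^2/2-W(u)}$ for a convex $W:\mathbb R^d\to(-\infty,\infty]$. Examples are Gaussians with covariance at most $I_d$, and their restrictions to convex sets. The unit scales of the prior and the catalog are normalizations: other scales can be absorbed into $\rho$ and $f$.

Throughout, $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

### 3.1. Disengagement Model

Fix $\rho>0$ and $p\in(0,1]$, and let $\lambda=-\log(1-p)$. A product $a$ is *tolerable* if $U^\top a\ge\rho$. After each intolerable recommendation, the customer independently leaves forever with probability $p$.

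A policy's choices matter only while the customer is present. We may therefore generate the whole sequence $(a_t,Y_t)_{t\ge1}$ as if she never left, and toss the departure coins afterwards. If $N$ recommendations in this sequence are intolerable, she stays forever with conditional probability $(1-p)^N$. Policies may be randomized, and they know $\mathcal P$, $f$, $\rho$ and $p$.

### 3.2. Performance Metric

A customer is *satisfied* if she never leaves and, for some $\gamma<1$,
$$\sum_{t\le T}\Big(\max_{a\in\mathcal A}U^\top a-U^\top a_t\Big)=O(T^\gamma).$$
Measuring regret through $\mu$ gives the same notion. Let $\mathrm{FSC}^\pi$ be the probability of satisfaction under policy $\pi$, and let $\mathrm{FSC}^*(\mathcal A)=\sup_\pi\mathrm{FSC}^\pi$.

**Remark 1.** Bastani et al. (2022) define the FSC as the prior mass of customers with sublinear regret. Regret also depends on the noise and the departure coins, so we average over these as well. Counting only preference vectors that are satisfied almost surely would give a smaller quantity. Our upper bounds cover both readings, and our lower bounds concern the one defined here. We do not condition on the existence of a tolerable product.

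The first lemma handles the free information from tolerable recommendations. Write $P_t=\mathbb P(U^\top a_{t+1}\ge\rho)$. All proofs are in the Appendix.

**Lemma 1.** *Let $\Gamma\ge0$. If $(1-p)^tP_t\le e^{-\Gamma}$ for all $t\ge0$, then the customer stays forever with probability at most $(1+\Gamma)e^{-\Gamma}$.*

### 3.3. The Scalar Case

Consider one observation $Y\sim f(\cdot\mid Z+b)$ of a single Gaussian feature, taken at an offset $b$. For $\alpha\in[0,1)$, define
$$\kappa(\alpha)=\sup_{b\in\mathbb R}\ \sup_{h}\ \mathbb E\exp\Big(\alpha\big[h(Y)Z-\tfrac12h(Y)^2\big]\Big),\qquad g=\sup_{b\in\mathbb R}\mathbb E\big[\mathbb E(Z\mid Y)^2\big], \tag{1}$$
where $h$ ranges over measurable real functions. Thus $g\in(0,1]$ is the largest share of a feature's variance that one observation can explain.

**Definition 1.** The *personalization exponent* is
$$\alpha_p=\sup\{\alpha\in[0,1):(1-p)\kappa(\alpha)\le1\}.$$

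**Lemma 2.**

*(i) Let $\Lambda(\alpha)=\alpha^{-1}\log\kappa(\alpha)$ and $\Lambda(0)=g/2$. Then $\Lambda$ is continuous and nondecreasing on $[0,1)$. Consequently $\alpha_p>0$, and $\lambda=\alpha_p\Lambda(\alpha_p)$ whenever $\alpha_p<1$.*

*(ii) For ratings,*
$$\kappa(\alpha)^2=\frac{1+s-\alpha}{(1+s)(1-\alpha)},\qquad g=\frac s{1+s},\qquad \alpha_p=\frac{p(2-p)(1+s)}{s+p(2-p)}.$$

*(iii) For clicks, let $\bar\mu(x)=\mathbb E\mu(x+Z)$ and $w(\theta)=e^{-(1/\alpha-1)\theta^2/2}$. For $\alpha>0$,*
$$\kappa(\alpha)=\sup_{b,\theta_0,\theta_1}\Big\{w(\theta_1)\,\bar\mu(b+\theta_1)+w(\theta_0)\big(1-\bar\mu(b+\theta_0)\big)\Big\}. \tag{2}$$
*Moreover, $g=\sup_b\bar\mu'(b)^2/[\bar\mu(b)(1-\bar\mu(b))]$, and $\alpha_p<1$ if and only if $p<1/2$.*

### 3.4. Limits of Every Policy

For a finite measure $\nu$ on $\mathbb R^d$ and $\alpha>0$, define the potential
$$\Psi_\alpha(\nu)=\sup_{\theta\in\mathbb R^d}\int\exp\Big(\theta^\top u-\frac{\|\theta\|^2}{2\alpha}\Big)\nu(du).$$
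Markov's inequality with $\theta=\alpha\rho a$ gives
$$\nu\{u:u^\top a\ge\rho\}\le e^{-\alpha\rho^2/2}\,\Psi_\alpha(\nu)\qquad\text{for all }a\in\mathbb B. \tag{3}$$
A policy must therefore raise the potential of its posterior before it can reliably recommend a tolerable product. Our central inequality says that it cannot do so faster than in the scalar Gaussian case.

**Proposition 1 (Gaussian Extremality).** *Under either feedback model, let $\nu$ be strongly log-concave on $\mathbb R^d$. For all $a\in\mathbb B$, $b\in\mathbb R$ and $\alpha\in(0,1)$,*
$$\int\Psi_\alpha\big(f(y\mid u^\top a+b)\,\nu(du)\big)\,dy\ \le\ \kappa(\alpha)\,\Psi_\alpha(\nu).$$

The constant is sharp: take $\nu=\mathcal N(0,1)$ and $a=1$, and optimize $b$. Posteriors remain strongly log-concave, so the inequality can be iterated along any policy.

**Theorem 1 (Hardness Result).** *Let $\mathcal P$ be strongly log-concave with mean $\bar u$, and let feedback be ratings or clicks. For every $d$, $\mathcal A\subseteq\mathbb B$, $\rho$, $p$ and $\pi$,*
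$$\mathrm{FSC}^\pi\le\mathbb P(\text{the customer never leaves})\le(1+\Gamma)e^{-\Gamma},\qquad \Gamma=\frac{\alpha_p}2\Big(\rho-\max_{a\in\mathcal A}\bar u^\top a\Big)_+^2 .$$

## 4. Constraining Exploration

### 4.1. Algorithmic Strategy

Proposition 1 is tight when the platform asks about a fresh Gaussian feature at the best offset. We therefore ask about a limited number of features and combine the answers into one *anchor* product. If the anchor is strictly tolerable, small perturbations of it are tolerable too. They reveal all remaining features without further risk.

### 4.2. Rank-Constrained Algorithm

**Algorithm 1 (Rank-Constrained Onboarding)**

- **Step 1: Constrained exploration.** Recommend a batch of $t$ products, all chosen before any of them is shown. Convert the responses into a score vector $\mathbf h$, and set the anchor $a=\mathbf h/\|\mathbf h\|$. If $\mathbf h=0$, take any unit vector.
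- **Step 2: Safe expansion.** Fix $d+1$ affinely independent products close to $a$. In epoch $j=j_0,j_0+1,\dots$, recommend each of them $j^3$ times and estimate $U$. Then recommend the estimated best product $j^4$ times.

The next lemma shows that Step 2 costs arbitrarily little.

**Lemma 3.** *Suppose a procedure makes a fixed number $t\ge0$ of recommendations from a finite subset of $\mathbb B$ and outputs $a\in\mathbb B$. For every $\delta>0$ there is a finite $\mathcal A_0\subset\mathbb B$ with the following property. On every catalog containing $\mathcal A_0$, this procedure followed by Step 2 achieves*
$$\mathrm{FSC}\ge(1-p)^t\big(\mathbb P(U^\top a>\rho)-\delta\big).$$

*Isotropic prior.* Step 1 asks about the coordinates $e_1,\dots,e_t$ and sets $\mathbf h=\sum_ih(Y_i)e_i$, where $(b,h)$ is nearly optimal in (1) at $\alpha_p$. For clicks, a short calibration batch first finds a direction whose utility is approximately known. Adding a small multiple of this direction to each product creates the offset $b$.

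*General Gaussian prior with ratings.* Rotate coordinates so that $\mathcal P=\mathcal N(\bar u,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_i^2)$ and $\sigma_1\ge\dots\ge\sigma_d>0$. A design assigns effort $x_i$ to feature $i$, leaving posterior variance $v_i(x)=(\sigma_i^{-2}+sx_i)^{-1}$. Define
$$\mathcal D_t=\Big\{x\in\mathbb R_+^d:\ \sum_ix_i\le t,\quad x_i=0\text{ for }i>t\Big\},$$
$$K(\alpha,x)=\frac12\sum_{i=1}^d\Big[\frac{\alpha\bar u_i^2}{1-\alpha\sigma_i^2}+\log\frac{1-\alpha v_i(x)}{1-\alpha\sigma_i^2}\Big],\qquad J(x)=\sup_{0\le\alpha<\sigma_1^{-2}}\Big\{\frac{\alpha\rho^2}2-K(\alpha,x)\Big\}.$$
The platform solves
$$\Gamma^*=\min_{t\in\{0,1,\dots\}}\ \min_{x\in\mathcal D_t}\ \{\lambda t+J(x)\}, \tag{4}$$
where $\lambda t=0$ if $t=0$. The inner problem is convex. Since $0\le J\le\rho^2/(2\sigma_1^2)$, only $t\le\rho^2/(2\sigma_1^2\lambda)$ needs to be considered.

Step 1 uses products with $\sum_{j\le t}a_ja_j^\top=\mathrm{diag}(x)$. Its score is $\mathbf h_i=M_i/(1-\alpha v_i(x))$, where $M$ is the posterior mean and $\alpha$ attains $J(x)$. If $\bar u_1=0$, we perturb it slightly so that this supremum is attained.

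### 4.3. Theoretical Guarantees

Under a standard Gaussian prior, the best single product is tolerable to a fraction $q=1-\Phi(\rho)$ of customers.

**Theorem 2 (Exact Exponent).** *Fix either feedback model and let $\mathcal P=\mathcal N(0,I_d)$. As $\rho\to\infty$, uniformly over $p\in[\rho^{-3},1]$ and $d\ge2\rho^2/g$,*
$$-\log\mathrm{FSC}^*(\mathbb B)=(1+o(1))\,\frac{\alpha_p\rho^2}{2}.$$
*Equivalently, $\mathrm{FSC}^*(\mathbb B)=q^{(1+o(1))\alpha_p}$. Algorithm 1 attains this rate with suitable parameters. The same formula holds for the supremum of $\mathrm{FSC}^*(\mathcal A)$ over finite catalogs.*

The theorem also covers patient customers, for whom a constant fraction can be satisfied. Lemma 2 gives $\alpha_p\sim2p/g$ as $p\to0$. Hence, under the assumptions of Theorem 2,
$$p\rho^2\to x\in(0,\infty)\quad\Longrightarrow\quad \mathrm{FSC}^*(\mathbb B)\to e^{-x/g}.$$
In this regime the share kept by any single product tends to zero.

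For ratings, we can remove the asymptotics, the isotropy and the condition on the dimension.

**Theorem 3 (General Gaussian Priors).** *There is a universal constant $c>0$ such that, for ratings, every nondegenerate Gaussian prior, and all $d,\rho,p,s$,*
$$\frac{c\,e^{-\Gamma^*}}{(1+\Gamma^*)^2}\ \le\ \mathrm{FSC}^*(\mathbb B)\ \le\ (1+\Gamma^*)\,e^{-\Gamma^*}.$$
*Algorithm 1 with the design from (4) attains the lower bound. The upper bound holds for every catalog $\mathcal A\subseteq\mathbb B$.*

The upper bound implies $\Gamma^*\le2\log(2/\mathrm{FSC}^*(\mathbb B))$. Fully adaptive policies therefore improve on this fixed initial design by a factor of at most $O(\log^3(2/\mathrm{FSC}^*(\mathbb B)))$.

**Remark 2 (Diameter constraints).** Take $\mathcal P=\mathcal N(0,I_d)$ and $\mathcal A=\mathbb B$. Suppose all recommendations lie in a fixed set of diameter at most one. Sublinear regret then requires $U/\|U\|$ to lie in the closure of that set, and hence in a spherical cap $\{z:z^\top e\ge1/2\}$. This has probability at most $e^{-d/8}$ (Ball 1997, Lemma 2.2). The fraction in Theorem 2 does not deteriorate with $d$.

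## 5. Numerical Illustration

Table 1 evaluates the formulas for ratings. It also gives the number of features explored in the proof of Theorem 2, which is asymptotically $\rho^2(1-\alpha_p)(1+s-\alpha_p)/s$.

| | $p=1\%$ | $p=10\%$ | $p=50\%$ |
|---|---|---|---|
| $s=0.2$ | 0.109 (4.86) | 0.585 (1.28) | 0.947 (0.07) |
| $s=1$ | 0.039 (1.88) | 0.319 (1.14) | 0.857 (0.16) |
| $s=5$ | 0.024 (1.17) | 0.220 (0.90) | 0.783 (0.23) |

**Table 1** The exponent $\alpha_p$ and, in parentheses, the number of explored features divided by $\rho^2$.

In the table, noisier feedback calls for more exploration when customers are patient and less when they are impatient.

Theorem 1 also gives finite-scale bounds. With a centered strongly log-concave prior, $s=0.2$, $p=10\%$ and $\rho=4$, no policy keeps more than $5.3\%$ of customers, whatever the catalog and the dimension.

## 6. Discussion and Conclusions

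For Gaussian preferences and rich catalogs, the value of personalization is governed by a scalar balance. One recommendation multiplies survival by $1-p$ and the expected potential by at most $\kappa(\alpha)$. The exponent is the point at which these effects cancel. This supports the proposal of Bastani et al. (2022) to constrain exploration in advance, and identifies a constraint that is optimal at the level of the exponent.

The feedback model matters. Ratings improve the exponent for every $p<1$, while clicks cannot improve it once $p\ge1/2$.

Our lower bounds need a rich catalog, and they do not identify the optimum for a given sparse one. Theorem 3 is most informative when the optimal FSC is small. The FSC is also a long-run metric, and Step 2 may converge slowly. Two open problems are to extend Proposition 1 to ordinal or count feedback, and Theorem 3 to clicks.

# Appendix

## A. Auxiliary Results

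We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(F2)** A probability density proportional to $e^{-u^\top Au/2-W(u)}$, with $A\succ0$ and $W$ convex, has covariance at most $A^{-1}$. For a density $e^{-V}$ on $\mathbb R$ with $V\in C^2$ and $V''>0$, we have $\mathrm{Var}(\psi)\le\mathbb E[\psi'^2/V'']$ for every square-integrable $\psi\in C^1$ (Brascamp and Lieb 1976). In particular, the log-Laplace transform of a strongly log-concave measure has Hessian at most $I_d$.

**(F3)** A strongly log-concave law on $\mathbb R$ is the law of $T(Z)$ for a nondecreasing, 1-Lipschitz $T$ (Caffarelli 2000). By (F1), the same holds for $u^\top a+b$ when $u$ is strongly log-concave and $\|a\|\le1$.

**(F4)** Let $\nu$ be a strongly log-concave probability measure, and let $\nu'$ be the probability measure proportional to $e^{\theta^\top u}\nu$. For every measurable $E$,
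$$\Phi\big(\Phi^{-1}(\nu(E))-\|\theta\|\big)\le\nu'(E)\le\Phi\big(\Phi^{-1}(\nu(E))+\|\theta\|\big).$$
This is Theorem 4.1 of Gopi et al. (2022) for a linear perturbation, applied to $E$ and its complement.

**(F5)** A polynomial $X$ of degree at most two in Gaussian variables satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ (Janson 1997, Chapter 5). For centered nonzero $X$, Hölder's inequality gives $\mathbb P(X>0)\ge(\mathbb EX^2)^2/(4\mathbb EX^4)$. Hence a nonconstant such polynomial lies strictly on each side of its mean with probability at least $c_0=1/324$.

## B. Proofs of Main Results

### B.1. Upper bounds

*Proof of Lemma 1:* The weights $p(1-p)^t$, $t\ge0$, sum to one, and the largest $N$ of them sum to $1-(1-p)^N$. On every path, therefore,
$$(1-p)^N\le\sum_{t\ge0}p(1-p)^t\,\mathbb 1\{U^\top a_{t+1}\ge\rho\}.$$
The interval $((1-p)^{t+1},(1-p)^t]$ has length $p(1-p)^t$, and $P_t\le\min\{1,e^{-\Gamma}/x\}$ for every $x$ in it. Taking expectations,
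$$\mathbb E(1-p)^N\le\int_0^1\min\{1,e^{-\Gamma}/x\}\,dx=(1+\Gamma)e^{-\Gamma}.\qquad\square$$

*Proof of Lemma 2:* (i) Since $hZ-h^2/2\le Z^2/2$, we have $1\le\kappa(\alpha)\le(1-\alpha)^{-1/2}$. The function $\log\kappa$ is a supremum of convex functions and vanishes at zero. Thus $\Lambda$ is continuous and nondecreasing on $(0,1)$.

Let $\hat Z=\mathbb E(Z\mid Y)$. Jensen's inequality with $h=\hat Z$ gives $\Lambda\ge g/2$. The law of $Z$ given $Y$ is strongly log-concave, so (F2) gives $\mathbb E[e^{\theta Z}\mid Y]\le e^{\theta\hat Z+\theta^2/2}$. Optimizing over $\theta=\alpha h$ yields
$$\kappa(\alpha)\le\sup_b\mathbb Ee^{x\hat Z^2},\qquad x=\frac{\alpha}{2(1-\alpha)}.$$
The function $z\mapsto e^{xz^2}-1-xz^2$ is convex. Conditional Jensen then gives
$$\kappa(\alpha)\le1+xg+\mathbb E\big[e^{xZ^2}-1-xZ^2\big]=1+\alpha g/2+O(\alpha^2).$$
Hence $\Lambda(0+)=g/2$. The claims about $\alpha_p$ follow by continuity.

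(ii) Put $v=1/(1+s)$. Then $Z\mid Y\sim\mathcal N(\hat Z,v)$ and $\hat Z\sim\mathcal N(0,1-v)$, so $g=1-v$. The optimal score is $h=\hat Z/(1-\alpha v)$, and
$$\kappa(\alpha)=\mathbb E\exp\frac{\alpha\hat Z^2}{2(1-\alpha v)}=\sqrt{\frac{1-\alpha v}{1-\alpha}}.$$
Solving $(1-p)\kappa=1$ gives $\alpha_p$ for $p<1$. For $p=1$, we have $\alpha_p=1$ by definition.

(iii) Substitute $\theta=\alpha h$ and use $\mathbb E[\mu(Z+b)e^{\theta Z}]=e^{\theta^2/2}\bar\mu(b+\theta)$ to obtain (2). The formula for $g$ follows from $\mathbb E[ZY]=\bar\mu'(b)$.

Log-concavity and $\mu'>0$ force $\mu(-\infty)=0$ and $\mu(\infty)=1$. By (2), $\kappa\le2$ and $\kappa(\alpha)\to2$ as $\alpha\uparrow1$. So $\alpha_p<1$ exactly when $2(1-p)>1$. $\square$

*Proof of Proposition 1:*

*Part 1 (Clicks).* Let
$$G(\theta)=\log\int e^{\theta^\top u}\nu(du)-\frac{\|\theta\|^2}{2\alpha},$$
and let $\nu_\theta$ be the probability measure proportional to $e^{\theta^\top u}\nu$. By (F2), $G$ is $(1/\alpha-1)$-strongly concave. If $\theta^*$ is its maximizer and $r=\|\theta-\theta^*\|$, then
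$$e^{G(\theta)}\le w(r)\,\Psi_\alpha(\nu). \tag{5}$$

Write $X=u^\top a+b$. By (F3), its law under $\nu_{\theta^*}$ is that of $T(Z)$, with $T$ nondecreasing and 1-Lipschitz. Each set $\{z:T(z)>x\}$ has the form $(z_x,\infty)$ with $z_x\in[-\infty,\infty]$. So (F4) gives
$$\mathbb P(T(Z-r)>x)\le\nu_\theta(X>x)\le\mathbb P(T(Z+r)>x).$$
Since $\mu$ is increasing,
$$\mathbb E\mu(T(Z-r))\le\mathbb E_{\nu_\theta}\mu(X)\le\mathbb E\mu(T(Z+r)).$$

Now $\Psi_\alpha(\mu(X)\nu)=\sup_\theta e^{G(\theta)}\mathbb E_{\nu_\theta}\mu(X)$, and likewise for $1-\mu$. By (5), it suffices to show that for all $r_0,r_1\ge0$,
$$w(r_1)\,\mathbb E\mu(T(Z+r_1))+w(r_0)\big[1-\mathbb E\mu(T(Z-r_0))\big]\le\kappa(\alpha). \tag{6}$$
The left side equals $w(r_0)+\int\mu(T(z))D(z)\,dz$, where
$$D(z)=w(r_1)\varphi(z-r_1)-w(r_0)\varphi(z+r_0).$$
If $r_0=r_1=0$, the left side is $1$. Otherwise $D$ changes sign exactly once, from negative to positive, at some $z_0$.

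Put $b'=T(z_0)-z_0$. The Lipschitz property gives $T(z)\le z+b'$ for $z\ge z_0$, and $T(z)\ge z+b'$ for $z\le z_0$. Replacing $T(z)$ by $z+b'$ therefore cannot decrease the integrand at any point. After this replacement, the left side of (6) is one of the expressions in the supremum (2).

*Part 2 (Ratings).* Translating $y$, assume $b=0$. Define
$$L(y,\theta)=\log\int f(y\mid u^\top a)\,e^{\theta^\top u}\nu(du),\qquad L_0(\theta)=\log\int e^{L(y,\theta)}dy=\log\int e^{\theta^\top u}\nu(du).$$
For $\beta\ge1/\alpha$ and $z\in\mathbb R^d$, let
$$\ell(y)=\max_\theta\Big\{L(y,\theta)+z^\top\theta-\tfrac\beta2\|\theta\|^2\Big\},\qquad H(\beta,z)=\log\int e^{\ell(y)}dy,$$
$$H_0(\beta,z)=\max_\theta\Big\{L_0(\theta)+z^\top\theta-\tfrac\beta2\|\theta\|^2\Big\}.$$
Both objectives are smooth and strongly concave by (F2). Denote their maximizers by $\theta(y)$ and $\theta_0$. We must show that $(H-H_0)(1/\alpha,0)\le\log\kappa(\alpha)$.

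*Step 1 (The maximizer varies little with $y$).* Let $C$ be the covariance of the probability measure proportional to $f(y\mid u^\top a)e^{\theta(y)^\top u}\nu$. By (F2), $C^{-1}\succeq I_d+saa^\top$. At $(y,\theta(y))$,
$$\nabla_\theta^2L=C,\qquad\partial_y\nabla_\theta L=sCa,\qquad\partial_y^2L=-s+s^2a^\top Ca.$$
Put $x=1/\beta$, $R=(C^{-1}-xI_d)^{-1}$ and $k=a^\top Ra$. Implicit differentiation gives
$$\theta'(y)=sxRa,\qquad-\ell''(y)=s(1-sk).$$
The inequality $R^{-1}\succeq(1-x)I_d+saa^\top$ has two consequences. Evaluating it at the vector $Ra$, and inverting it, give respectively
$$(1-x)\|Ra\|^2\le k(1-sk),\qquad k\le\frac1{1-x+s}.$$
Thus $\ell$ is strongly concave, uniformly in $(\beta,z)$, and
$$\frac{\|\theta'(y)\|^2}{-\ell''(y)}\le\frac{sx^2}{(1-x)(1+s-x)}=:\omega(\beta).$$

Let $\langle\cdot\rangle$ denote averaging under the density $e^{\ell-H}$. Set $m=\langle\theta\rangle$ and $V=\langle\|\theta-m\|^2\rangle$. Applying (F2) to each coordinate of $\theta(y)$ gives $V\le\omega(\beta)$. Furthermore,
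$$\int_{1/\alpha}^\infty\omega(\beta)\,d\beta=\int_0^\alpha\frac{s\,dx}{(1-x)(1+s-x)}=2\log\kappa(\alpha). \tag{7}$$

*Step 2 (Increasing the penalty).* The density $e^{\ell-H}$ has Gaussian tails, locally uniformly in $(\beta,z)$, and $\theta'$ is bounded. We may therefore differentiate under the integral:
$$\nabla_zH=m,\qquad\partial_\beta H=-\tfrac12(\|m\|^2+V),\qquad\nabla_zm=\langle(\beta I_d-C)^{-1}\rangle+\mathrm{Cov}(\theta).$$
The last expression is uniformly bounded. Hence the equation $z'(\beta)=m(\beta,z(\beta))$, with $z(1/\alpha)=0$, has a solution for all $\beta\ge1/\alpha$.

We also have $\nabla_zH_0=\theta_0$ and $\partial_\beta H_0=-\|\theta_0\|^2/2$. Along the solution,
$$\frac d{d\beta}(H-H_0)=\tfrac12\|m-\theta_0\|^2-\tfrac12V\ge-\tfrac12\omega(\beta). \tag{8}$$

*Step 3 (The limit).* Convexity of $L$ in $\theta$ and the first-order condition at $\theta(y)$ give
$$L(y,m)+z^\top m-\tfrac\beta2\|m\|^2\ge\ell(y)-\tfrac\beta2\|\theta(y)-m\|^2.$$
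Exponentiate, integrate over $y$, and apply Jensen's inequality. This yields $H_0\ge H-\beta V/2$.

Hence $H-H_0\le\beta\omega(\beta)/2$ for every $z$, and this bound tends to zero as $\beta\to\infty$. Integrating (8) and using (7) gives $(H-H_0)(1/\alpha,0)\le\log\kappa(\alpha)$. $\square$

*Proof of Theorem 1:* Put $\tilde\rho=\rho-\max_{a\in\mathcal A}\bar u^\top a$. The claim is trivial unless $\tilde\rho>0$.

Condition on the policy's random seed. Let $\nu_t$ be the law of $U-\bar u$ given the first $t$ responses in the sequence of §3.1. Each likelihood is log-concave, so $\nu_t$ is strongly log-concave.

The potential is homogeneous of degree one. Proposition 1 with $b=\bar u^\top a_{t+1}$ therefore gives
$$\mathbb E[\Psi_\alpha(\nu_{t+1})\mid Y_1,\dots,Y_t]\le\kappa(\alpha)\Psi_\alpha(\nu_t).$$
Since $\nu_0$ is centered, (F2) gives $\Psi_\alpha(\nu_0)\le1$. A tolerable product satisfies $(U-\bar u)^\top a\ge\tilde\rho$, so (3) yields
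$$P_t\le\kappa(\alpha)^t\,e^{-\alpha\tilde\rho^2/2}\qquad\text{for all }\alpha\in(0,1). \tag{9}$$
For $\alpha<\alpha_p$ we have $(1-p)\kappa(\alpha)\le1$. Let $\alpha\uparrow\alpha_p$ and apply Lemma 1. $\square$

### B.2. Safe expansion

*Proof of Lemma 3:* Choose $\eta\in(0,1)$ and $B\ge1$ so that the event
$$E=\{U^\top a\ge\rho+3\eta,\ \|U\|\le B\}$$
has probability at least $\mathbb P(U^\top a>\rho)-\delta/2$.

Round $a$ to a nearest point $\bar a$ of a finite $\eta/B$-net of $\mathbb B$. With $\zeta=\eta/(2B)$, use the probes $b_0=(1-\zeta)\bar a$ and $b_i=b_0+\zeta e_i$ for $1\le i\le d$. They lie in $\mathbb B$, within distance $2\eta/B$ of $a$. On $E$, each has utility at least $\rho+\eta$. Let $\mathcal A_0$ contain all possible probes and all products used by the initial procedure.

In epoch $j$, estimate each $U^\top b_i$ from its $j^3$ responses. For ratings, use the sample mean. For clicks, clip the sample mean to $[\mu(-B),\mu(B)]$ and apply $\mu^{-1}$, which is Lipschitz on that interval. Since $U_i=(U^\top b_i-U^\top b_0)/\zeta$, this gives an estimate $\hat U_j$.

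On $E$, Gaussian or Hoeffding tail bounds give $\|\hat U_j-U\|\le1/j$ except with conditional probability $2(d+1)e^{-c'j}$. Here $c'>0$ depends only on $d$, $\zeta$, $B$ and $f$. Choose $j_0\ge2/\eta$ so that these probabilities sum to at most $\delta/2$ over $j\ge j_0$.

Suppose $E$ holds and no estimate fails. The estimated best product in epoch $j$ then has utility within $2/j\le\eta$ of the optimum, so it is tolerable. Thus $N\le t$. Epoch $j$ has regret $O(j^3)$ and length at least $j^4$, so the regret by time $T$ is $O(T^{4/5})$. $\square$

### B.3. The exact exponent

*Proof of Theorem 2:* Write $\Gamma=\alpha_p\rho^2/2$. To prove uniformity, it suffices to consider sequences of admissible parameters with $\rho\to\infty$ along which $\alpha_p\to\alpha_\infty\in[0,1]$ and $\Gamma$ converges in $[0,\infty]$.

*Step 1 (Upper bound for every catalog).* If $\Gamma\to\infty$, apply Theorem 1. Otherwise $\alpha_p\to0$ and $\lambda\sim g\alpha_p/2$.

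Fix $\epsilon\in(0,1)$ and let $n=\lfloor(1-\epsilon)\rho^2/g\rfloor$. Choose a fixed $\alpha>0$ with $(1-\epsilon)\Lambda(\alpha)<g/2$. By (9), the probability that any of the first $n$ recommendations is tolerable is at most
$$\epsilon_\rho=n\exp\big(\alpha[n\Lambda(\alpha)-\rho^2/2]\big)\to0.$$
Hence $\mathrm{FSC}^*\le e^{-\lambda n}[1+\epsilon_\rho(e^{\lambda n}-1)]$. Since $\lambda n\sim(1-\epsilon)\Gamma$ is bounded, $-\log\mathrm{FSC}^*\ge(1-\epsilon-o(1))\Gamma$. Now let $\epsilon\downarrow0$.

*Step 2 (Choice of score).* If $\alpha_\infty=1$, Lemma 3 with $t=0$ gives $\mathrm{FSC}^*(\mathbb B)\ge q$, which suffices. Assume $\alpha_\infty<1$ and fix $\epsilon\in(0,1/10)$.

For $Y\sim f(\cdot\mid\sigma Z+b)$ and a score $h$, write
$$X=h(Y)Z-\tfrac12h(Y)^2,\qquad\psi(\alpha;\sigma,b)=\log\mathbb Ee^{\alpha X}.$$
Let $Q_{\alpha,\sigma,b}$ be the law of $(Z,Y)$ tilted by $e^{\alpha X-\psi}$. At $\alpha=0$, interpret $\psi/\alpha$ as $\mathbb EX$.

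Choose $b$, and the optimal $h$ for that $b$, so that $\psi/\alpha\ge(1-\epsilon)\Lambda(\alpha_\infty)$ at $(\alpha_\infty;1,b)$. If $\alpha_\infty=0$, this means $h=\mathbb E(Z\mid Y)$. Otherwise $h(y)$ maximizes a strongly concave function, by (F2). For ratings take $b=0$, so that $h$ is linear.

Under $Q=Q_{\alpha_\infty,1,b}$, the first-order condition reads $\mathbb E_Q(Z\mid Y)=h(Y)$. Convexity of $\psi$ in $\alpha$ then gives
$$v:=\mathbb E_Qh(Y)^2=\mathbb E_Q[h(Y)Z]=2\,\partial_\alpha\psi\ge2(1-\epsilon)\Lambda(\alpha_\infty)\ge(1-\epsilon)g. \tag{10}$$
Set $t=\lceil(1+\epsilon)\rho^2/v\rceil$.

*Step 3 (Calibration).* For ratings, set $n=0$, $\sigma=1$ and $b'=0$, and recommend $e_1,\dots,e_t$.

For clicks, set $n=\lceil\epsilon\rho^2\rceil$ and first recommend $e_{t+1},\dots,e_{t+n}$. In both cases, (10) ensures $t+n\le2\rho^2/g\le d$ for large $\rho$. From the calibration responses $Y_i'$, form
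$$\mathbf w=n^{-1/2}\sum_{i\le n}\big(Y_i'-\bar\mu(0)\big)e_{t+i}\in\mathbb B.$$
The utility $U^\top\mathbf w$ has mean $\sqrt n\,\bar\mu'(0)$ and variance at most one.

Put $\xi=b/(\sqrt n\,\bar\mu'(0))$ and $\sigma=\sqrt{1-\xi^2}$. Recommend $\sigma e_i+\xi\mathbf w\in\mathbb B$ for $i\le t$. The resulting offset $b'=\xi U^\top\mathbf w$ has mean $b$ and variance $O(\rho^{-2})$, and $\sigma\to1$.

In both feedback models, conditional on the calibration responses and coordinates, the pairs $(U_i,Y_i)_{i\le t}$ are independent copies of $(Z,Y)$ with parameters $(\sigma,b')$.

*Step 4 (Change of measure).* The first two tilted moments of $h(Y)Z$ and $h(Y)^2$ are continuous in the parameters for $\alpha\in[0,1)$, and so is $\psi/\alpha$. This follows by dominated convergence: $X\le Z^2/2$, and $h$ is bounded for clicks and linear for ratings, where only $\alpha$ varies.

Consequently there is a fixed $\zeta>0$ such that the following hold under $Q'=Q_{\alpha_p,\sigma,b'}$ whenever $\rho$ is large and $|b'-b|\le\zeta$.

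- We have $\psi(\alpha_p;\sigma,b')\ge(1-2\epsilon)\alpha_p\Lambda(\alpha_p)=(1-2\epsilon)\lambda$.
- The variables $h(Y)Z$ and $h(Y)^2$ have bounded variances and means at least $v/2$.
- The quantity $t\,(\mathbb E_{Q'}[h(Y)Z])^2/\mathbb E_{Q'}h(Y)^2$ lies between $(1+\epsilon/2)\rho^2$ and $(1+3\epsilon/2)\rho^2$.

The condition $|b'-b|\le\zeta$ fails with probability $O(\rho^{-2})$. Assume it holds. The anchor has utility
$$U^\top a=\frac{\sum_ih(Y_i)U_i}{\big(\sum_ih(Y_i)^2\big)^{1/2}}.$$
By Chebyshev's inequality, the event $\rho<U^\top a\le\sqrt{1+2\epsilon}\,\rho$ has probability $1-O(\rho^{-2})$ under $Q'^{\otimes t}$. On this event,
$$\sum_iX_i=\|\mathbf h\|\,U^\top a-\tfrac12\|\mathbf h\|^2\le\tfrac12(U^\top a)^2\le\tfrac12(1+2\epsilon)\rho^2.$$
The density of the true law relative to $Q'^{\otimes t}$ is $\exp(t\psi-\alpha_p\sum_iX_i)$. Therefore
$$\mathbb P(U^\top a>\rho)\ge(1-O(\rho^{-2}))\exp\big((1-2\epsilon)\lambda t-(1+2\epsilon)\Gamma\big).$$

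*Step 5 (Conclusion).* Apply Lemma 3 with $n+t$ initial recommendations:
$$-\log\mathrm{FSC}^*(\mathbb B)\le\lambda n+2\epsilon\lambda t+(1+2\epsilon)\Gamma+O(\rho^{-2}).$$
Here $\lambda n\le(2\epsilon\Lambda(\alpha_\infty)+o(1))\Gamma$, and (10) gives $\lambda t\le2\Gamma$ for large $\rho$.

Also, $\Gamma=\lambda\rho^2/(2\Lambda(\alpha_p))$ is at least a constant times $1/\rho$, because $\lambda\ge p\ge\rho^{-3}$. Thus the $O(\rho^{-2})$ term is $o(\Gamma)$. Letting $\epsilon\downarrow0$ proves the lower bound.

All initial recommendations came from a finite set, so Lemma 3 also gives the claim for finite catalogs. $\square$

### B.4. General Gaussian priors

*Proof of Theorem 3:*

*Step 1 (Reduction to a determinant).* After $t$ rounds of any policy, the posterior is $\mathcal N(M,S)$, where $S=(\Sigma^{-1}+sG)^{-1}$ and $G=\sum_{j\le t}a_ja_j^\top$. For $0<\alpha<\sigma_1^{-2}$, Gaussian integration gives
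$$\Psi_\alpha(\mathcal N(M,S))=\exp\Big(\tfrac\alpha2M^\top(I_d-\alpha S)^{-1}M\Big)=\det(I_d-\alpha S)^{1/2}\;\mathbb E\big[e^{\alpha\|U\|^2/2}\mid\text{history}\big]. \tag{11}$$

The matrix $G$ is positive semidefinite, with trace and rank at most $t$. Maximize the determinant over this compact set, which is invariant under orthogonal conjugation. Write $A=\Sigma^{-1}+sG$, so that
$$\log\det(I_d-\alpha S)=\log\det(A-\alpha I_d)-\log\det A.$$
At a maximizer, the derivative along every rotation of $G$ vanishes. Hence $G$ commutes with $(A-\alpha I_d)^{-1}-A^{-1}$. The function $z\mapsto(z-\alpha)^{-1}-z^{-1}$ is injective on $(\alpha,\infty)$, so $G$ commutes with $A$, and therefore with $\Sigma$.

In a common eigenbasis, let $x_i$ be the eigenvalue of $G$ paired with $\sigma_i^2$. Then
$$\log\det(I_d-\alpha S)=\sum_i\log(1-\alpha\sigma_i^2)+\sum_i\int_0^{sx_i}\frac{\alpha\,dz}{(\sigma_i^{-2}-\alpha+z)(\sigma_i^{-2}+z)}.$$
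The integrand increases with $\sigma_i$. Moving the at most $t$ nonzero efforts to the first coordinates, in order, cannot decrease this expression. The maximum is thus attained at some $x\in\mathcal D_t$.

*Step 2 (Upper bound).* Taking expectations in (11) and using (3),
$$-\log P_t\ge\sup_{\alpha}\min_{x\in\mathcal D_t}\{\alpha\rho^2/2-K(\alpha,x)\}.$$
The expression in braces is convex in $x$, because $v_i$ is convex and $v\mapsto-\log(1-\alpha v)$ is convex and increasing. It is concave in $\alpha$, because the power series of $K$ has nonnegative coefficients.

Since $\mathcal D_t$ is compact and convex, the minimax theorem of Sion (1958) lets us exchange the supremum and the minimum. Thus $-\log P_t\ge\min_{\mathcal D_t}J$, and $(1-p)^tP_t\le e^{-\Gamma^*}$. Lemma 1 gives the upper bound.

*Step 3 (The design).* Let $(t,x)$ solve (4), and write $J=J(x)$ and $v_i=v_i(x)$. For $t\ge1$, let $D$ be the $d\times t$ matrix with diagonal entries $\sqrt{x_i}$ and zeros elsewhere.

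Every real symmetric matrix is orthogonally conjugate to one with constant diagonal (Horn 1954). Choose an orthogonal $O$ so that $O^\top D^\top DO$ has constant diagonal $\sum_ix_i/t\le1$. The columns of $DO$ are products in $\mathbb B$ with $G=\mathrm{diag}(x)$. Under this design, $S=\mathrm{diag}(v_i)$ and $M\sim\mathcal N(\bar u,\Sigma-S)$.

By Lemma 3, it remains to prove
$$\mathbb P(U^\top a>\rho)\ge c\,e^{-J}/(1+J)^2. \tag{12}$$

We may assume $\bar u_1\ne0$. Indeed, perturbing $\bar u_1$ away from zero cannot increase $J$. It changes the success probability of any rule by at most the total variation distance between the two priors, which can be made arbitrarily small.

The objective defining $J$ now tends to $-\infty$ as $\alpha\uparrow\sigma_1^{-2}$, so it has a maximizer $\alpha$. Set $\mathbf h=(I_d-\alpha S)^{-1}M$ and $a=\mathbf h/\|\mathbf h\|$.

If $\alpha=0$, then $J=0$, and the first-order condition gives $\mathbb E\|M\|^2\ge\rho^2$. By (F5), $\|M\|\ge\rho$ with probability at least $c_0$. Given such an $M$, we have $U^\top a>\rho$ with probability at least $1/2$. This proves (12), so assume $\alpha>0$ from now on.

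*Step 4 (The tilted law).* Write $K=K(\alpha,x)$ and define
$$\frac{dQ}{d\mathbb P}=\exp\big(\alpha[\mathbf h^\top U-\tfrac12\|\mathbf h\|^2]-K\big).$$
Completing squares shows that $Q$ is a probability measure under which $U\mid\mathbf h\sim\mathcal N(\mathbf h,S)$. The coordinates of $\mathbf h$ are independent Gaussians with means $m_i$ and variances $y_i/\alpha$, where
$$m_i=\frac{\bar u_i}{1-\alpha\sigma_i^2},\qquad y_i=\frac1{1-\alpha\sigma_i^2}-\frac1{1-\alpha v_i}\ge0.$$
The first-order condition is $\rho^2=2\,\partial_\alpha K=\mathbb E_Q\|\mathbf h\|^2$. Hence $J=\mathrm{KL}(Q\,\|\,\mathbb P)$.

Put $W=\alpha\|\mathbf h\|^2/2$ and $\tau=\alpha(\mathbf h^\top S\mathbf h)^{1/2}$. The chain rule for relative entropy gives $\mathbb E_Q\tau^2\le2J$. We also have
$$J=\frac12\sum_i\Big[\alpha^2m_i^2\sigma_i^2+y_i-\log\frac{1-\alpha v_i}{1-\alpha\sigma_i^2}\Big]\ge\sum_i\frac{\alpha m_i^2y_i+y_i^2/2}{2(1+y_i)}.$$
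The inequality uses three facts: $\alpha\sigma_i^2\ge y_i/(1+y_i)$; the ratio inside the logarithm is at most $1+y_i$; and $y-\log(1+y)\ge y^2/(2(1+y))$.

In particular, $y_i-1\le y_i^2/(1+y_i)\le4J$. Therefore
$$\mathrm{Var}_Q(W)=\sum_i\big(\alpha m_i^2y_i+y_i^2/2\big)\le2J(2+4J)\le8(1+J)^2.$$

*Step 5 (A thin shell).* Let $w_0=\mathbb E_QW=\alpha\rho^2/2$. We claim that, for a universal $c_1>0$,
$$Q(w_0\le W\le w_0+1)\ge c_1/(1+J).$$
This is immediate if $W$ is constant. Otherwise let $F(w)=Q(W\le w)$. Since $W$ is a convex function of a Gaussian vector, (F1) shows that $F$ is log-concave. By (F5), $c_0\le F(w_0)\le1-c_0$.

With $\Delta=4(1+J)/\sqrt{c_0}$, Chebyshev's inequality gives $F(w_0+\Delta)\ge1-c_0/2$. Log-concavity then yields
$$\log\frac{F(w_0+1)}{F(w_0)}\ge\frac1\Delta\log\frac{1-c_0/2}{1-c_0},$$
which proves the claim.

By Markov's inequality for $\tau^2$, the event
$$E=\{w_0\le W\le w_0+1,\ \ \tau\le2(1+J)/\sqrt{c_1}\}$$
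has $Q$-probability at least $c_1/(2(1+J))$.

Given $\mathbf h$, write $\alpha\mathbf h^\top(U-\mathbf h)=\tau Z$, with $Z$ standard normal under $Q$. On $E\cap\{Z>0\}$ we have $U^\top a>\|\mathbf h\|\ge\rho$ and
$$\frac{d\mathbb P}{dQ}=e^{K-W-\tau Z}\ge e^{-J-1-\tau Z}.$$
Restricting to $0<Z<1/(1+\tau)$ shows that $\mathbb E[e^{-\tau Z};Z>0]\ge\varphi(1)/(e(1+\tau))$. Together with the bounds on $Q(E)$ and $\tau$, this proves (12).

Finally, $\lambda t+J=\Gamma^*$ and $J\le\Gamma^*$. Lemma 3, with $\delta$ equal to half the right side of (12), completes the proof. $\square$
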